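# INDUCED TREES DECIDE THE DEPTH OF GRAPH RECONSTRUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A graph neural network (GNN) reconstructs a graph if the inner products of its node embeddings separate edges from non-edges. Many graph classes have low-dimensional embeddings of this kind. Such embeddings are normally computed from the whole graph, whereas a node in a GNN sees only a few hops. We show that, for hereditary classes, the cost of this restriction is decided by induced trees. If a class omits even one tree, a GNN of *constant* depth matches the dimension of the best unrestricted embedding up to a polylogarithmic factor, and depth $O(\log\log n)$ matches it up to a constant factor. No bound on degree, density or diameter is needed. If a class contains every tree, depth $L$ forces dimension $n^{\Omega(1/L)}$. The dichotomy also holds for exact reconstruction from nearly orthogonal random features and for distributed adjacency labeling. Its core is a new clustering theorem for graphs with a forbidden induced tree.

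## 1 INTRODUCTION

GNNs compute node embeddings by message passing, and tasks such as link prediction read the graph back from pairs of these embeddings. Expressive power is usually measured by the ability to distinguish whole graphs (Xu et al., 2019; Morris et al., 2019). The paper *On Reconstructability of Graph Neural Networks* (Anonymous, n.d.) proposes a node-level measure: do inner products of the output embeddings recover the adjacency matrix? Its goal is a shallow network that does so in dimension $O(\log n)$, starting from *nearly orthogonal random features* (NORF).

This goal cannot be met on all graphs, since most graphs need dimension $\Omega(n)$ however the embedding is computed (Reiterman et al., 1989). The meaningful question is therefore comparative. *When a low-dimensional embedding exists, can a shallow GNN produce one?* The difficulty is coordination. Each node can embed the part of the graph that it sees, but adjacent nodes see different parts and may choose unrelated coordinates.

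We answer this question for all *hereditary* classes, meaning classes closed under isomorphism and induced subgraphs. Suppose that the $n$-node graphs of such a class have embeddings of polylogarithmic dimension. Then a GNN of constant depth reconstructs them in polylogarithmic dimension **if and only if some tree is missing from the class**. The class of forests thus needs unbounded depth, while classes with dense neighborhoods, large hubs and long diameters do not, provided that they omit a tree.

Our contributions are the following.

- We prove that in graphs with a forbidden induced tree, nodes can choose cluster centers in a constant number of rounds so that any two neighbors agree with probability $1/\mathrm{polylog}\,n$ (Theorem 1). With $O(\log\log n)$ rounds, the probability is constant (Theorem 2).
- We deduce a dichotomy for reconstructability (Theorem 3). For classes with embeddings of bounded dimension, the depth needed to reach bounded dimension is either $O(\log\log n)$ or $\Theta(\log n)$.
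- We extend the characterization to exact reconstruction with NORF and to distributed adjacency labels (Corollaries 1 and 2).

These are results on expressive power. They bound depth and output dimension, and they place no limit on hidden width or on computation at a node.

## 2 RELATED WORKS

Random features and identifiers take GNNs beyond the Weisfeiler–Leman test (Sato et al., 2021; Abboud et al., 2021), although Lipschitz constraints limit the gain across graph sizes (Nerem et al., 2026). Loukas (2020) shows that networks with identifiers and unrestricted width have the power of the LOCAL model of distributed computing. We work in that model.

Embeddings computed from the whole graph have a long history. Maximum degree $D$ allows Euclidean dimension $O(D^2\log n)$ (Frankl & Maehara, 1988). With two vectors per node, dimension $2D+1$ suffices (Chanpuriya et al., 2020), as does $4\alpha^2+1$ for arboricity $\alpha$ (Chanpuriya et al., 2023). Adjacency labels are the discrete analogue (Kannan et al., 1992), and Esperet et al. (2022) characterize the subgraph-closed classes with randomized labels of constant size. These works do not restrict what the encoder sees. Distributed encoders are known for bounded arboricity (Barenboim & Elkin, 2010; Kaplan & Solomon, 2018), but they store out-neighbors and so rely on sparsity. Montealegre et al. (2020) reconstruct hereditary classes in one round, with a decoder that reads the messages of all nodes instead of two.

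Our clustering results are closest to low-diameter decompositions (Awerbuch & Peleg, 1990; Linial & Saks, 1993). On general graphs, clusters of radius $R$ cost a factor $n^{\Theta(1/R)}$. We make this factor polylogarithmic at constant radius when a tree is forbidden. Our notion of overlap is a one-scale, locally computed version of Yu's (2000) property A, and its dual resembles operator norm localization (Sako, 2014). Scott (1997) proved a related local-to-global principle: in graphs with a forbidden induced tree, the chromatic number is bounded in terms of that of balls of fixed radius. That result concerns coloring and does not provide clusters or a local algorithm.

## 3 PRELIMINARY

Graphs are simple and have node set $[n]$, with $n\ge 3$. A graph is *$T$-free* if it has no induced subgraph isomorphic to $T$. We write $G_a(u)$ for the subgraph induced by the ball of radius $a$ around $u$, rooted at $u$ and with node names kept.

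Each node starts with its name and an independent random feature vector. An *$L$-layer GNN* performs $L$ rounds of message passing with arbitrary message and update functions, and outputs $\mathbf h_u\in\mathbb R^d$. Equivalently, $\mathbf h_u$ is any function of the names and features within distance $L$ of $u$ and of the edges with an endpoint within distance $L-1$ (Loukas, 2020). The network may depend on $n$ and on the graph class, but not on the input graph.

**Definition 1** (Free Dimension). *The free dimension of $G$ is the least $r$ for which there are $\mathbf a_u,\mathbf b_u\in\mathbb R^r$ such that, for all $u\ne v$, the product $\mathbf a_u^\top\mathbf b_v$ is positive if $uv\in E$ and negative otherwise.*

This is the sign rank with the diagonal ignored. Up to an additive constant, it is at most the dimension of any embedding that recovers $G$ by thresholding inner products or Euclidean distances.

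**Definition 2** (Reconstruction Dimension). *For a class $\mathcal C$, let $d_L(\mathcal C,n)$ be the least $d$ for which some $L$-layer GNN and threshold $\theta$ have the following property. For every $n$-node $G\in\mathcal C$ and all $u\ne v$, the test $\mathbf h_u^\top\mathbf h_v>\theta$ decides whether $uv\in E$ with error probability at most $1/3$.*

Our bounds also hold with any smaller positive constant in place of $1/3$. We call reconstruction *exact* if, with probability at least $1-1/n$, all pairs are decided correctly.

## 4 THEORETICAL ANALYSIS FRAMEWORK

Two nodes can share coordinates if they agree on a nearby node and both use a fixed embedding of its ball. We formalize this agreement.

**Definition 3** (Anchor Rule). *An anchor rule of radius $R$ assigns to each rooted ball $G_R(u)$ a probability distribution $\mu_u$ on its nodes. The rule has overlap $\varepsilon$ on a class if every edge $uv$ of every graph in the class satisfies*
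$$\sum_x\sqrt{\mu_u(x)\mu_v(x)}\ \ge\ \varepsilon .$$

**Proposition 1.** *Suppose that the $n$-node graphs of a hereditary class have an anchor rule of radius $R$ and overlap $\varepsilon$. Then GNNs with $2R+1$ layers achieve the following.*

*(a) If the free dimension is at most $r$, a dot product in dimension $O_\eta(r\varepsilon^{-4})$ decides each pair with error at most $\eta$.*

*(b) Under the same assumption, reconstruction is exact in dimension $O(r\varepsilon^{-2}\log n)$ if the decoder takes the maximum of $O(\varepsilon^{-2}\log n)$ bilinear forms.*

*(c) Suppose that the class has margin $\gamma\in(0,1]$: each graph has unit vectors and a number $\theta\in[-1,1]$ such that inner products are at least $\theta+\gamma$ on edges and at most $\theta$ on non-edges. Then a single dot product gives exact reconstruction in dimension $O((2/\varepsilon)^{2+4/\gamma}\log n)$.*

*(d) If the graphs of the class with at most $n$ nodes have $b$-bit adjacency labels with a common decoder, reconstruction is exact with labels of $O((b+\log n)\varepsilon^{-2}\log n)$ bits.*

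Part (c) is the NORF setting: a constant margin is what allows nearly orthogonal features to compress an embedding to $O(\log n)$ coordinates. All proofs are in Appendix A.

### 4.1 ARBITRARY GRAPHS

The random-radius argument of Călinescu et al. (2005) and Mendel & Naor (2007) gives a baseline.

**Proposition 2.** *For every $R\ge1$, the class of all $n$-node graphs has an anchor rule of radius $R$ and overlap $n^{-1/R}$.*

### 4.2 CLASSES CONTAINING EVERY TREE

A polynomial loss is unavoidable on forests.

**Proposition 3.** *Suppose that an $L$-layer GNN decides every pair in every forest on $[n]$ with error at most $1/3$. If its decoder is a function of the signs of $s$ polynomials of degree at most two in $(\mathbf h_u,\mathbf h_v)$, then $d\log(2s)=\Omega(n^{1/(2L)})$. If it outputs $b\ge 1$ bits per node and uses any decoder, then $b=\Omega(n^{1/(2L)})$. The implied constants are absolute.*

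The proof combines two standard ideas: indistinguishability on graphs of high girth (Linial, 1992), and counting the patterns that a decoder can produce (Alon et al., 1985; Esperet et al., 2022). The main work of this paper is the converse.

## 5 RECONSTRUCTABILITY WITH A FORBIDDEN TREE

### 5.1 ANCHOR RULES FOR $T$-FREE GRAPHS

**Theorem 1.** *Let $T$ be a tree with $k\ge3$ nodes, and let $R=2^{k+1}$. The $T$-free graphs on $[n]$ have an anchor rule of radius $R$ and overlap $(2\lceil\log_2n\rceil+6)^{-2(R+1)}$.*

Slow growth of balls cannot explain this result. Line graphs of regular graphs of high girth are $K_{1,3}$-free, yet their balls can grow by a polynomial factor at each of the first $R$ steps. Nor is it enough to show that good clusters exist, because forests are covered by stars with each node in at most two of them.

We instead apply convex duality to the set of all possible local views. If no rule exists, there is a weighting of adjacent views under which walks rapidly leave every ball. We use this weighting to grow $T$ one leaf at a time. To attach a candidate leaf $w$ at a neighbor $v$, we take a copy of the smaller tree rooted at $v$. If $w$ has an unwanted neighbor in that copy, we move to that neighbor and try again. All attempts take place next to $w$, so even $\log n$ of them use only one unit of radius. Since walks cannot remain near $w$ for that long, some attempt succeeds.

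A slowly growing radius removes the logarithmic loss.

**Theorem 2.** *Let $T$ be a tree with $k\ge3$ nodes and diameter $\ell$. The $T$-free graphs on $[n]$ have an anchor rule of radius $\ell\lceil\log_2\log_2n\rceil+1$ and overlap $1/(16k^2)$.*

### 5.2 THE DICHOTOMY

**Theorem 3.** *Let $\mathcal C$ be a hereditary class whose $n$-node graphs have free dimension at most $r(n)$.*

1. *If $\mathcal C$ omits a tree with $k\ge3$ nodes, there is a constant $c_k$ such that*
$$d_L(\mathcal C,n)=O_k\big(r(n)\log^{c_k}n\big)\quad\text{for }L=2^{k+2}+1.$$
*Moreover, $d_L(\mathcal C,n)=O(k^8r(n))$ for some $L=O(k\log\log n)$.*
2. *If $\mathcal C$ contains every tree, then for all $L\ge3$,*
$$\Omega\big(n^{1/(2L)}\big)\ \le\ d_L(\mathcal C,n)\ \le\ O\big(r(n)\,n^{4/\lfloor (L-1)/2\rfloor}\big).$$

*In particular, when $r(n)$ is polylogarithmic, constant depth and polylogarithmic dimension are achievable together if and only if $\mathcal C$ omits a tree. When $r(n)$ is bounded, the depth needed for bounded dimension is $O(\log\log n)$ in the first case and $\Theta(\log n)$ in the second.*

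The same condition governs exact reconstruction by a plain dot product, which is the setting of Anonymous (n.d.).

**Corollary 1.** *Let $\mathcal C$ be a hereditary class of constant margin. A GNN of constant depth reconstructs $\mathcal C$ exactly by a dot product of polylogarithmic dimension if and only if $\mathcal C$ omits a tree. In that case, depth $O(\log\log n)$ achieves dimension $O(\log n)$. Otherwise, dimension $O(\log n)$ requires depth $\Omega(\log n/\log\log n)$.*

### 5.3 CONNECTION WITH GRAPH CLASSES AND DISTRIBUTED COMPUTING

Interval graphs, permutation graphs, unit disk graphs and line graphs have bounded free dimension, since adjacency is the sign of a fixed polynomial in a few parameters per node. Each class omits a tree, so all four fall in the first case of Theorem 3. Planar graphs and disk graphs with arbitrary radii also have bounded free dimension, but they fall in the second case. The network is never given a geometric representation of its input.

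Theorem 1 also has consequences that do not involve embeddings.

**Corollary 2.** *For each tree $T$, a randomized LOCAL algorithm with $O_T(1)$ rounds computes polylogarithmically many partitions of any $T$-free graph. Every part lies in a ball of radius $O_T(1)$, and with probability at least $1-1/n$ every edge lies inside some part. A hereditary class with polylogarithmic adjacency labels has such labels computable in a constant number of randomized rounds if and only if it omits a tree.*

## 6 CONCLUSION

On a hereditary class with low-dimensional embeddings, shallow message passing nearly matches unrestricted embeddings exactly when some induced tree is forbidden. Two questions remain open. First, we do not know whether constant radius and constant overlap can be achieved together. Second, our rules come from convex duality and have large constants, and it would be useful to find explicit rules that narrow networks can compute.

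## REFERENCES

R. Abboud, İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.

N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

Anonymous. On reconstructability of graph neural networks. Manuscript, n.d.

B. Awerbuch, D. Peleg. Sparse partitions. *FOCS*, 1990.

L. Barenboim, M. Elkin. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. *Distrib. Comput.*, 2010.

G. Călinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.*, 2005.

S. Chanpuriya, C. Musco, K. Sotiropoulos, C. Tsourakakis. Node embeddings and exact low-rank representations of complex networks. *NeurIPS*, 2020.

S. Chanpuriya et al. Exact representation of sparse networks with symmetric nonnegative embeddings. *NeurIPS*, 2023. arXiv:2111.03030.

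L. Esperet, N. Harms, A. Kupavskii. Sketching distances in monotone graph classes. arXiv:2202.09253, 2022.

P. Frankl, H. Maehara. The Johnson–Lindenstrauss lemma and the sphericity of some graphs. *J. Combin. Theory B*, 1988.

P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.*, 1995.

W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.

S. Kannan, M. Naor, S. Rudich. Implicit representation of graphs. *SIAM J. Discrete Math.*, 1992.

H. Kaplan, S. Solomon. Representations of sparse distributed networks: a locality-sensitive approach. arXiv:1802.09515, 2018.

N. Linial. Locality in distributed graph algorithms. *SIAM J. Comput.*, 1992.

N. Linial, M. Saks. Low diameter graph decompositions. *Combinatorica*, 1993.

A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.

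M. Mendel, A. Naor. Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.*, 2007.

P. Montealegre, S. Perez-Salazar, I. Rapaport, I. Todinca. Graph reconstruction in the congested clique. *J. Comput. Syst. Sci.*, 2020. arXiv:1706.03107.

C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. *AAAI*, 2019.

R. Moulton, Y. Jiang. Maximally consistent sampling and the Jaccard index of probability distributions. *ICDM*, 2018.

R. Nerem, M. Black, A. Vasileiou, C. Morris, Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.

J. Reiterman, V. Rödl, E. Šiňajová. Embeddings of graphs in Euclidean spaces. *Discrete Comput. Geom.*, 1989.

H. Sako. Property A and the operator norm localization property for discrete metric spaces. *J. Reine Angew. Math.*, 2014.

R. Sato, M. Yamada, H. Kashima. Random features strengthen graph neural networks. *SDM*, 2021.

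A. Scott. Induced trees in graphs of large chromatic number. *J. Graph Theory*, 1997.

H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

G. Yu. The coarse Baum–Connes conjecture for spaces which admit a uniform embedding into Hilbert space. *Invent. Math.*, 2000.

# A PROOFS

## A.1 NOTATIONS

| symbol | description | symbol | description |
|---|---|---|---|
| $\Sigma$ | set of views of radius $R$ | $o(\sigma)$ | root of the view $\sigma$ |
| $\sigma^{(a)}$ | $\sigma$ truncated to radius $a$ | $Z_i(x)$ | views with $x$ within distance $R-i$ of the root |
| $\pi$, $\Pi$ | measure on $\Sigma$, its diagonal matrix | $\Vert W\Vert_i$ | local norm of a kernel $W$ |
| $\mathbf 1_X$ | indicator vector of $X$ | $I_X$ | diagonal matrix of $\mathbf 1_X$ |

## A.2 SUMMARY OF THEORETICAL RESULTS

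The table concerns hereditary classes of bounded free dimension.

| | dimension at large constant depth $L$ | depth for bounded dimension |
|---|---|---|
| omits a tree | at most $\mathrm{polylog}\,n$ | $O(\log\log n)$ |
| contains every tree | $n^{\Theta(1/L)}$ | $\Theta(\log n)$ |

## A.3 VIEWS AND DUALITY

Fix $T$, $n$ and $R$, and let $\mathcal G$ be the set of $T$-free graphs on $[n]$. Let $\Sigma=\{G_R(u):G\in\mathcal G,\ u\in[n]\}$ be the finite set of *views*. A view $\sigma$ is itself a graph with root $o(\sigma)$, so $\sigma_a(w)$ is defined for its nodes $w$. Put $\sigma^{(a)}=\sigma_a(o(\sigma))$. We repeatedly use the following fact.

**(F)** *If $H_a(v)=H'_a(v)$ and $a\ge1$, then $v$ has the same closed neighborhood in $H$ and $H'$, and $H_{a-1}(w)=H'_{a-1}(w)$ for every $w$ in it.*

It holds because every path of length at most $a-1$ from $w$ stays within distance $a$ of $v$.

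For $0\le i\le R$, a graph $G\in\mathcal G$ *$i$-realizes* $\sigma$ if $\sigma^{(R-i)}=G_{R-i}(o(\sigma))$. An *$i$-copy* of a tree $S$ is a map $\Phi:V(S)\to\Sigma$ such that a single $G\in\mathcal G$ $i$-realizes every $\Phi(p)$, and $p\mapsto o(\Phi(p))$ embeds $S$ as an induced subgraph of $G$. An *$i$-edge* is an ordered pair that forms an $i$-copy of $K_2$. Every $i$-copy is a $j$-copy for $j\ge i$, and $T$ has no copies.

The *zone* $Z_i(x)$ consists of the views $\sigma$ for which $x$ is a node of $\sigma^{(R-i)}$. Thus $Z_{i+1}(x)\subseteq Z_i(x)$. A *kernel* is a nonnegative $\Sigma\times\Sigma$ matrix $W$, which we also treat as a measure on pairs. Given a strictly positive probability vector $\pi$ on $\Sigma$, put
$$\widehat W=\Pi^{-1/2}W\Pi^{-1/2},\qquad \|W\|_i=\max_{x\in[n]}\big\|\widehat W[Z_i(x)]\big\|_2 ,$$
where $[Z]$ denotes the principal submatrix on $Z$. The spectral norm of a nonnegative matrix is monotone in its entries. Every vector $\Pi^{1/2}\mathbf 1_X$ has length at most one.

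**Lemma 1.** *Suppose that $\|W\|_0\ge\varepsilon$ for every such $\pi$ and every symmetric probability measure $W$ on $0$-edges. Then $\mathcal G$ has an anchor rule of radius $R$ and overlap $\varepsilon$.*

*Proof.* Consider pairs $(x,f)$, where $f\ge0$ is a unit vector supported on $Z_0(x)$. Associate with each pair the vector with coordinates $f(\sigma)f(\tau)-\varepsilon f(\omega)^2$, indexed by a $0$-edge $(\sigma,\tau)$ and a view $\omega$. The convex hull of these vectors is compact.

Suppose that the hull misses the nonnegative orthant. Then some linear functional with nonnegative coefficients is strictly negative on it. By compactness we may take the coefficients to be positive and to sum to one. Their two marginals, the first symmetrized, give $W$ and $\pi$ with $f^\top Wf<\varepsilon f^\top\Pi f$ for every pair $(x,f)$. By the Perron–Frobenius theorem, $\|W\|_0<\varepsilon$, a contradiction.

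Hence there are finitely many pairs $(x_j,f_j)$ and weights $c_j>0$ such that every $0$-edge satisfies
$$\sum_jc_jf_j(\sigma)f_j(\tau)\ge\varepsilon C,\qquad C:=\max_\omega\sum_jc_jf_j(\omega)^2>0 .$$
Set $\mu_\sigma(x)=C^{-1}\sum_{j:\,x_j=x}c_jf_j(\sigma)^2$, and place any missing mass on the root. This distribution is supported on the nodes of $\sigma$. Applying Cauchy–Schwarz for each $x$ gives overlap $\varepsilon$. $\square$

## A.4 PROOF OF THEOREM 1

Let $R=2^{k+1}$, $m=\lceil\log_2n\rceil+2$, $M=(m+1)^2$ and $\varepsilon=(4M)^{-(R+1)}$. This is the overlap claimed in the theorem. If the theorem fails, Lemma 1 gives $\pi$ and a symmetric probability measure $W_0$ on $0$-edges with $\|W_0\|_0<\varepsilon$. We will construct a copy of $T$, which is a contradiction.

**Step 1: kernels for walks that stay next to their starting node.** For $i<R$ and $\omega\in\Sigma$, write $w=o(\omega)$ and $a=R-i$. Let $\mathcal N_i(\omega)$ be the set of views $\sigma$ such that $w$ lies in the closed neighborhood of the root of $\sigma$ and $\sigma_{a-1}(w)=\omega^{(a-1)}$. Two properties follow from (F) and the triangle inequality.

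- **(N1)** If $(\omega,\sigma)$ is an $i$-edge, then $\sigma\in\mathcal N_i(\omega)$.
- **(N2)** If $\omega\in Z_{i+1}(x)$, then $\mathcal N_i(\omega)\subseteq Z_i(x)$. This applies in particular to $x=o(\omega)$.

Define recursively
$$K_i=M\Pi^{-1}W_i,\qquad Q_i(\omega,\tau)=\sum_{t\ge0}\big[W_i\,(I_{\mathcal N_i(\omega)}K_i)^t\big](\omega,\tau),\qquad W_{i+1}=M(Q_i+Q_i^\top).$$
We claim that these kernels are finite and that
$$\|W_i\|_i\le(4M)^i\varepsilon\le\frac1{4M}\qquad(0\le i\le R).\tag{1}$$
Assume (1) for some $i<R$. By (N2), the restriction of $K_i$ to $\mathcal N_i(\omega)$ has spectral radius at most $1/4$, so the series converges. Also by (N2), for $\omega,\tau\in Z_{i+1}(x)$,
$$\widehat Q_i(\omega,\tau)\le\sum_{t\ge0}M^t\big(\widehat W_i[Z_i(x)]\big)^{t+1}(\omega,\tau).$$
Thus $\|Q_i\|_{i+1}\le2\|W_i\|_i$, which proves (1) for $i+1$. Each $W_i$ is symmetric, and entrywise $Q_i\ge W_i$ and $W_{i+1}\ge2MW_i$.

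**Step 2: the inductive statement.** For $A,B\subseteq\Sigma$, call $(A,B)$ *$i$-heavy* if the $i$-edges in $A\times B$ have $W_i$-mass at least $1$. The sets may overlap. A copy $\Phi$ *avoids* a symmetric set $F\subseteq\Sigma^2$ if $(\Phi(p),\Phi(q))\notin F$ for all $p\ne q$. Put $t_2=1$ and $t_s=2t_{s-1}+4$, so that $t_s=5\cdot2^{s-2}-4$.

**Lemma 2.** *Let $S$ be a tree with $s\ge2$ nodes, and let $i+t_s\le R$. Suppose that $(A,B)$ is $i$-heavy, and that $F$ is symmetric with $W_{i+t_s}(F)\le1$. Among the $(i+t_s)$-copies of $S$ that avoid $F$, at least one of the following holds.*

*(i) Some copy lies entirely in $A$ or entirely in $B$.*

*(ii) For each of the two ordered bipartitions $(S_1,S_2)$ of $S$, some copy maps $S_1$ into $A$ and $S_2$ into $B$.*

The pair $(\Sigma,\Sigma)$ is $0$-heavy, and $t_k\le R$. Hence Lemma 2 with $S=T$ and $F=\emptyset$ gives the required copy of $T$.

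We prove Lemma 2 by induction on $s$. For $s=2$ we have $W_i(F)\le1/(2M)<1$. Some $i$-edge in $A\times B$ therefore lies outside $F$, and (ii) holds.

Now let $s\ge3$. Choose a leaf $z$ of $S$, let $p$ be its neighbor, and assume Lemma 2 for $S'=S-z$.

**Step 3: attaching the leaf.**

**Lemma 3.** *Let $j=i+t_{s-1}+2\le R$. Suppose that $(A,B)$ is $i$-heavy, and that $F$ is symmetric with $W_j(F)\le3$. Call $\omega$ a tip if some $j$-copy of $S$ in $A\cup B$ avoids $F$ and maps $z$ to $\omega$. Then some $j$-edge outside $F$ joins two tips.*

*Proof.* Put $h=j-1$ and $K=K_h$. Since $F$ is symmetric,
$$W_h(F)\le Q_h(F)=\frac{W_j(F)}{2M}\le\frac3{2M}.\tag{2}$$

*Levels.* Define $A\cup B=U_0\supseteq U_1\supseteq\dots\supseteq U_m$ as follows. A *$\lambda$-blocker* for $\sigma\in U_\lambda$ is a set $X\subseteq\Sigma$ with two properties:

- $K(\sigma,X)\le1$;
- every $F$-avoiding $h$-copy $\Phi$ of $S'$ in $U_\lambda$ with $\Phi(p)=\sigma$ has $\Phi(q)\in X$ for some $q\ne p$.

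Let $U_{\lambda+1}$ consist of the views in $U_\lambda$ with no $\lambda$-blocker. The *level* of $\sigma\in U_0$ is the largest $\lambda\le m$ with $\sigma\in U_\lambda$. For each $\sigma$ of level $\lambda<m$, fix a $\lambda$-blocker $X_\sigma$. Let $F_1$ be the set of all pairs $(\sigma,\tau)$ with $\tau\in X_\sigma$. Since $W_h(\sigma,X_\sigma)\le\pi(\sigma)/M$,
$$W_h(F_1)\le1/M.\tag{3}$$

*A view that is not a tip forces long walks.* Fix $\omega\in U_0$ that is not a tip. Write $w=o(\omega)$, $\mathcal N=\mathcal N_h(\omega)$ and $D=\{\tau:(\omega,\tau)\in F\}$. We claim that, for $\lambda<m$,
$$K\big(\sigma,\ D\cup(\mathcal N\cap U_\lambda)\big)>1\qquad\text{for all }\sigma\in(\mathcal N\cap U_{\lambda+1})\setminus D.\tag{4}$$
Suppose that (4) fails at $\sigma$. Since $\sigma$ has no $\lambda$-blocker, there is an $F$-avoiding $h$-copy $\Phi$ of $S'$ in $U_\lambda$ with $\Phi(p)=\sigma$ and $\Phi(q)\notin D\cup\mathcal N$ for all $q\ne p$. Let $G$ realize this copy.

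Because $\sigma\in\mathcal N$, fact (F) shows that $w$ is equal or adjacent to $o(\sigma)$ in $G$, and that $G$ $j$-realizes $\omega$. If $w$ were equal or adjacent in $G$ to $o(\Phi(q))$ for some $q\ne p$, then (F) would give $\Phi(q)\in\mathcal N$, which is excluded. As $p$ has a neighbor in $S'$, this also shows that $w\ne o(\sigma)$.

Setting $\Phi(z)=\omega$ therefore gives a $j$-copy of $S$ in $U_0$. It avoids $F$, since no value of $\Phi$ on $S'$ lies in $D$. So $\omega$ is a tip, and this contradiction proves (4).

Define $g_0=\mathbf 1_D+\mathbf 1_{\mathcal N}$ and $g_{\lambda+1}=\mathbf 1_D+I_{\mathcal N}Kg_\lambda$. By (4) and induction, $g_\lambda\ge1$ on $D\cup(\mathcal N\cap U_\lambda)$. Expanding the recursion gives
$$g_m=\sum_{t=0}^m(I_{\mathcal N}K)^t\mathbf 1_D+(I_{\mathcal N}K)^m\mathbf 1_{\mathcal N}.$$
Consequently,
$$W_h(\omega,\mathcal N\cap U_m)\le(W_hg_m)(\omega)\le Q_h(\omega,D)+\big[W_h(I_{\mathcal N}K)^m\mathbf 1_{\mathcal N}\big](\omega).\tag{5}$$

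*Long walks have little mass.* Fix $x\in[n]$, let $Z=Z_h(x)$, and let $O\subseteq Z$ be the set of views with root $x$. By (N2) and (1), the last term of (5), summed over the non-tips in $O\cap U_0$, is at most
$$M^m\,(\Pi^{1/2}\mathbf 1_O)^\top\big(\widehat W_h[Z]\big)^{m+1}(\Pi^{1/2}\mathbf 1_Z)\le\frac{4^{-m}}{4M}.$$
There are only $n\le4^m$ choices of $x$, however large $\Sigma$ is. Let $F_2$ be the set of $h$-edges $(\omega,\sigma)$ such that $\omega\in U_0$ is not a tip and $\sigma\in U_m$. Summing (5) and using (N1),
$$W_h(F_2)\le Q_h(F)+\frac1{4M}.\tag{6}$$

*Applying the induction hypothesis.* Let $F'$ be the symmetric closure of $F\cup F_1\cup F_2$. By (2), (3) and (6),
$$W_h(F')\le\frac3{2M}+\frac2M+2\Big(\frac3{2M}+\frac1{4M}\Big)=\frac7M\le1.$$
Split $A$ and $B$ by level into sets $A_\alpha$ and $B_\beta$. For one of the $(m+1)^2=M$ pairs of levels, the $i$-edges in $A_\alpha\times B_\beta$ have $W_i$-mass at least $1/M$. That pair is $(i+1)$-heavy.

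Since $h=(i+1)+t_{s-1}$, Lemma 2 applies to $S'$, $(A_\alpha,B_\beta)$ and $F'$. It yields an $F'$-avoiding $h$-copy $\Phi$ of $S'$ in $U_0$ in which $\Phi(p)$ has minimum level. Indeed, in outcome (i) all levels are equal. In outcome (ii), we choose the bipartition that puts $p$ on a side of level $\min(\alpha,\beta)$.

Call this minimum level $\lambda$, so that $\Phi$ lies in $U_\lambda$. If $\lambda<m$, the blocker $X_{\Phi(p)}$ contains some $\Phi(q)$ with $q\ne p$. This is impossible because $\Phi$ avoids $F'\supseteq F_1$. Hence $\Phi$ lies in $U_m$.

Any edge of $S'$ now gives an $h$-edge $(\omega,\sigma)\notin F'$ with both ends in $U_m$. Neither $(\omega,\sigma)$ nor $(\sigma,\omega)$ belongs to $F_2$, so both ends are tips. $\square$

**Step 4: completing the proof of Lemma 2.** Let $j=i+t_{s-1}+2$, so that $j+t_{s-1}+2=i+t_s$. If $(A,A)$ is $j$-heavy, apply Lemma 3 to $(A,A)$ and $F$, starting from index $j$. A tip exists, so (i) holds. The same argument applies if $(B,B)$ is $j$-heavy.

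Otherwise, let $F^+$ consist of $F$ and all $j$-edges in $A\times A$ or $B\times B$. This set is symmetric, and $W_j(F^+)\le3$. Every $j$-edge within $A\cup B$ that lies outside $F^+$ joins $A\setminus B$ to $B\setminus A$.

Lemma 3, applied to $(A,B)$ and $F^+$, therefore gives one tip in $A\setminus B$ and one in $B\setminus A$. The two corresponding copies of $S$ alternate between these sets along every edge, and they place $z$ on opposite sides. This is (ii). Lemma 2 and Theorem 1 follow. $\square$

## A.5 PROOF OF THEOREM 2

Let $J=\lceil\log_2\log_2n\rceil$ and $R=\ell J+1$. Call a pair of views an *$i$-link* if some $G\in\mathcal G$ $i$-realizes both, and their roots are equal or adjacent in $G$.

**Lemma 4.** *Let $i+\ell<R$. Let $Y$ be a symmetric kernel on $i$-links with total mass at least $1$ and $\|Y\|_i=\delta\le1/4$. Then there is a symmetric kernel $Y'$ on $(i+\ell)$-links with total mass at least $1$ and $\|Y'\|_{i+\ell}\le8k^2\delta^2$.*

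*Proof.* Repeatedly delete any view $\sigma$ whose row sum over the remaining views is less than $\pi(\sigma)/4$. This removes mass at most $1/2$. The remaining kernel defines a reversible Markov chain. Its stationary law on consecutive pairs is at most $2Y$, and its transition matrix is at most $4\Pi^{-1}Y$.

Let $\Phi:V(T)\to\Sigma$ be the stationary chain indexed by $T$. That is, draw $\Phi(p_0)$ from the stationary law at some node $p_0$, and take independent steps along the edges leading away from $p_0$.

Choose $G\in\mathcal G$ that $i$-realizes $\Phi(p_0)$. By (F) and induction along $T$, the graph $G$ $(i+t)$-realizes $\Phi(q)$ whenever $q$ has distance $t$ from $p_0$. Moreover, neighbors in $T$ receive roots that are equal or adjacent in $G$.

Since $G$ is $T$-free, the roots do not form an induced embedding. So some $p,q$ at distance at least two in $T$ receive equal or adjacent roots. This includes the case where two neighbors receive the same root, because one of them has a further neighbor. For these $p,q$, the pair $(\Phi(p),\Phi(q))$ is an $(i+\ell)$-link.

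Let $Y'$ be the sum, over ordered pairs $p,q$ at distance at least two, of the law of $(\Phi(p),\Phi(q))$ restricted to $(i+\ell)$-links. It is symmetric and has mass at least $1$.

A walk of at most $\ell$ steps along $i$-links that starts in $Z_{i+\ell}(x)$ stays in $Z_i(x)$. By reversibility, a pair at distance $t\ge2$ therefore contributes at most $2\cdot4^{t-1}\delta^t\le8\delta^2$ to $\|Y'\|_{i+\ell}$. There are fewer than $k^2$ pairs. $\square$

If Theorem 2 fails, Lemma 1 gives $\pi$ and a symmetric kernel $Y_0$ on $0$-links with mass $1$ and $8k^2\|Y_0\|_0<1/2$. Applying Lemma 4 $J$ times gives a kernel $Y_J$ on $(R-1)$-links with mass at least $1$ and
$$8k^2\|Y_J\|_{R-1}\le2^{-2^J}\le1/n .$$
Both ends of an $(R-1)$-link $(\sigma,\tau)$ lie in $Z_{R-1}(o(\sigma))$. Grouping links by $o(\sigma)$ bounds the mass of $Y_J$ by $n\|Y_J\|_{R-1}<1$, a contradiction. $\square$

## A.6 PROOF OF PROPOSITION 1

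For every named graph that can occur as a ball, fix in advance one representation of the assumed kind. Such representations exist because each kind restricts to induced subgraphs. After $2R+1$ layers, $u$ knows $G_R(x)$ and the features of $x$ for every $x$ in the support of $\mu_u$. In particular, it knows its own vectors or label in the representation of $G_R(x)$, which we mark with a superscript $x$.

*Sampling anchors.* We use exponential clocks, as in Moulton & Jiang (2018). In one trial, each node $x$ holds an independent standard exponential variable $\xi_x$, and $u$ selects the anchor that minimizes $\xi_x/\mu_u(x)$. For $x$ in both supports, $u$ and $v$ both select $x$ with probability
$$\Big(\sum_y\max\Big\{\frac{\mu_u(y)}{\mu_u(x)},\frac{\mu_v(y)}{\mu_v(x)}\Big\}\Big)^{-1}\ge\tfrac12\min\{\mu_u(x),\mu_v(x)\}.$$
For an edge, Cauchy–Schwarz gives $\varepsilon^2\le2\sum_x\min\{\mu_u(x),\mu_v(x)\}$. Its ends therefore agree with probability at least $\varepsilon^2/4$. With $\lceil12\varepsilon^{-2}\ln n\rceil$ independent trials, the following event has probability at least $1-1/n$:
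$$\text{the ends of every edge select the same anchor in some trial.}\tag{7}$$

*(d)* For each trial, store the anchor's name and the node's label in that anchor's ball. Declare an edge if, in some trial, the anchors agree and the labels indicate an edge. This is correct for all pairs under (7).

*(b)* Scale all vectors to have length less than one. If $u$ and $v$ select $x$ and $y$ in a trial, give that trial the score $(\mathbf a_u^x)^\top\mathbf b_v^y-(x-y)^2$. This is a bilinear form in the vectors $(\mathbf a_u^x,\mathbf b_u^x,1,x,x^2)$ and $(\mathbf a_v^y,\mathbf b_v^y,1,y,y^2)$. It is negative if $x\ne y$, and it has the correct sign if $x=y$. Under (7), the maximum score is positive exactly on edges.

*(a)* Use $t=\lceil4\varepsilon^{-2}\ln(3/\eta)\rceil$ trials, each with $\lceil3t/\eta\rceil$ slots of dimension $r$. In each trial, every node draws an independent uniform slot. Form $\mathbf A_u$ by placing $\mathbf a_u^x$, for each trial, in the slot drawn by the selected anchor $x$. Form $\mathbf B_u$ in the same way.

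Fix $u\ne v$. Except with probability $\eta/3$, no trial gives them distinct anchors with the same slot. Then $\mathbf A_u^\top\mathbf B_v$ and $\mathbf A_v^\top\mathbf B_u$ are sums of terms of the correct sign. For an edge, these sums are nonempty except with probability $\eta/3$.

To obtain a plain dot product, give each node a uniform color from $\lceil3/\eta\rceil$ colors, and create one block for each unordered pair of distinct colors. A node $u$ of color $c$ writes $\mathbf A_u$ in the blocks $\{c,c'\}$ with $c'>c$, writes $\mathbf B_u$ in those with $c'<c$, and writes zero elsewhere. If the colors of $u$ and $v$ differ, then $\mathbf h_u^\top\mathbf h_v$ equals one of the two sums above. The test $\mathbf h_u^\top\mathbf h_v>0$ thus has error at most $\eta$, and the dimension is $O_\eta(r\varepsilon^{-4})$.

*(c)* Let $\beta=\ln(2/\varepsilon)/\gamma$. For the ball around $x$, with unit vectors $\phi_u$ and threshold $\theta$, the matrix with entries
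$$\exp\big(\beta(\phi_u^\top\phi_v-\theta-\gamma-2)\big)$$
is positive semidefinite by the Schur product theorem. Its diagonal entries are at most one. Its entries are at least $e^{-2\beta}$ on edges and at most $\varepsilon e^{-2\beta}/2$ on non-edges. Write it as the Gram matrix of vectors $\psi_u^x\in\mathbb R^n$, and put
$$\mathbf y_u=\bigoplus_x\sqrt{\mu_u(x)}\,\psi_u^x .$$
Then $\|\mathbf y_u\|\le1$. Also, $\mathbf y_u^\top\mathbf y_v$ is at least $\varepsilon e^{-2\beta}$ on edges and at most half of this on non-edges. The gap is $g=(\varepsilon/2)^{1+2/\gamma}$.

Let each node $x$ hold a $d\times n$ matrix $\Xi_x$ of independent $N(0,1/d)$ entries, whose columns are its nearly orthogonal features. Output
$$\mathbf h_u=\sum_x\sqrt{\mu_u(x)}\,\Xi_x\psi_u^x ,$$
which is a Gaussian projection of $\mathbf y_u$. By the Johnson–Lindenstrauss (1984) lemma, $d=O(g^{-2}\log n)$ preserves all inner products among $n$ vectors of length at most one to within $g/3$, with probability at least $1-1/n$. A threshold in the middle of the gap then gives exact reconstruction. $\square$

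## A.7 PROOF OF PROPOSITION 2

Let $\mu_u$ be the average, over $j=1,\dots,R$, of the uniform distribution on the ball of radius $j$ around $u$. For an edge $uv$, let $b_j$ count the nodes within distance $j$ of $\{u,v\}$. The two balls of radius $j$ have at most $b_j$ nodes each, and they share at least $b_{j-1}$ nodes. By the AM–GM inequality,
$$\sum_x\sqrt{\mu_u(x)\mu_v(x)}\ge\sum_x\min\{\mu_u(x),\mu_v(x)\}\ge\frac1R\sum_{j=1}^R\frac{b_{j-1}}{b_j}\ge\Big(\frac{b_0}{b_R}\Big)^{1/R}\ge n^{-1/R}.\qquad\square$$

## A.8 PROOF OF PROPOSITION 3

Put $\Delta=n^{1/(2L)}$. We may assume that $\Delta\ge2$ and $n\ge6$. The random graph $G(n,\Delta/n)$ has $(n-1)\Delta/2$ edges in expectation. Its expected number of cycles of length at most $2L+1$ is at most $\sum_{j=3}^{2L+1}\Delta^j/6\le n\Delta/3$. Deleting an edge from each such cycle shows that some graph $H$ on $[n]$ has girth at least $2L+2$ and $m\ge n\Delta/12$ edges.

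Let $G$ be any spanning subgraph of $H$, and let $uv\in E(H)$. The edges of $G$ with an endpoint within $H$-distance $L-1$ of $\{u,v\}$ form a forest on $[n]$. The network gives $u$ and $v$ the same outputs on this forest as on $G$. It therefore decides whether $uv\in E(G)$ with error at most $1/3$.

Choose $G$ uniformly, and fix the features so that the expected number of errors on $E(H)$ is at most $m/3$. By Markov's inequality, there are at most $0.4m$ errors with probability at least $1/6$. By Hoeffding's inequality, a fixed pattern of answers is this accurate with probability at most $e^{-m/50}$. So the decoder produces at least $e^{m/50}/6$ patterns on $E(H)$.

With $b$ bits per node there are at most $2^{nb}$ patterns, and hence $b=\Omega(\Delta)$.

For real embeddings, we use the following form of Warren's (1968) theorem (Goldberg & Jerrum, 1995): $N\ge\nu$ polynomials of degree at most two in $\nu$ real variables have at most $(16eN/\nu)^\nu$ sign vectors in $\{-,0,+\}^N$. Put $z=m/(nd)$. If $z\le1$, then $d\ge\Delta/12$. Otherwise, take $N=sm$ and $\nu=nd$ to obtain
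$$z/50\le\ln(16esz)+\ln6 .$$
Hence $z=O(\log(2s))$, which gives $d\log(2s)=\Omega(\Delta)$. $\square$

## A.9 PROOFS OF THEOREM 3 AND COROLLARIES 1 AND 2

If a hereditary class omits a tree $T$, all its graphs are $T$-free. We may assume that $T$ has at least three nodes, since larger trees containing $T$ are also omitted. If the class contains every tree, it contains every forest, because each forest is an induced subgraph of a tree.

*Theorem 3.* Part 1 is Proposition 1(a) applied to the rules of Theorems 1 and 2. In part 2, the lower bound is Proposition 3 with $s=1$. The upper bound is Proposition 1(a) applied to Proposition 2 with $R=\lfloor(L-1)/2\rfloor$. When $r(n)$ is bounded, these two bounds show that depth $\Theta(\log n)$ is necessary and sufficient for bounded dimension.

*Corollary 1.* Use Proposition 1(c) in place of Proposition 1(a). Exact reconstruction has error at most $1/3$ on each pair, so Proposition 3 applies to a class containing every tree. It excludes polylogarithmic dimension at constant depth. It also shows that dimension $O(\log n)$ forces $n^{1/(2L)}=O(\log n)$, that is, $L=\Omega(\log n/\log\log n)$.

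*Corollary 2.* Run the trials of Appendix A.6 with the rule of Theorem 1. In each trial, partition the nodes by their selected anchor. Each part lies within distance $R$ of its anchor, and (7) shows that every edge is covered. The statement on labels follows from Proposition 1(d) and Proposition 3. $\square$
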